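# Robust Learning by Enumeration: A Short Proof of the Mind Change Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of recursive functions is learned robustly if its image under every general recursive operator can be learned. Jain, Smith and Wiehagen used a priority construction to prove that, for every $n\ge 1$, some class is robustly learnable with $n$ mind changes although it is not learnable at all with $n-1$. We give a short, self-contained proof of their theorem. The class is defined by a single recursion, and each of its images is learned by Gold's identification by enumeration. The same proof covers all recursive operators that are total on the class.

## 1 Introduction

Suppose that a machine reads the values of an unknown recursive function and from time to time proposes a program for it. The machine succeeds if it eventually keeps to one correct program. The number of times it revises its proposal measures the difficulty of the task. Does every additional revision make new classes of functions learnable? And is this still so if the classes must remain learnable after any effective transformation of their members?

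The model is due to Gold [Gol67], as is its most basic method, *identification by enumeration*: given a list of functions, always conjecture the first one that agrees with the data. Bārzdiņš [Bār71] found learnable classes that are contained in no effective list of recursive functions. The usual examples store a program for each function among its own values, where a simple operator can erase it. Bārzdiņš therefore conjectured that a class whose images under operators are all learnable must be contained in such a list. Zeugmann [Zeu86] confirmed versions of the conjecture for several restricted criteria. Fulk [Ful90] refuted it for learning in the limit, and also showed that the anomaly hierarchies collapse when robustness is required.

Jain, Smith and Wiehagen [JSW01, Theorem 24] proved that the mind change hierarchy survives. Their proof assigns functions to the nodes of a tree by a priority construction, in which nodes receive and lose marks for each operator. Four claims analyze the history of the construction. The learner searches through that history, and a separate proposition deals with finitely many exceptional functions. Robust learning is studied further in [Jai99, OS99, CJSW04] and surveyed in [JS03], but we know of no other proof of this theorem.

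In the proof below (Theorem 4), the class consists of $\{0,1\}$-valued functions $f_0,f_1,\dots$. Each arises from an earlier one by adding a single 1 sufficiently far out. The learner conjectures the first member of the list whose image agrees with the data. Two observations then suffice. This first member can be computed, although the list is not effective (Claim 7). And each mind change can be charged to a different 1 of the function whose image is being learned (Claim 8).

Several ingredients are borrowed. From [JSW01] come the tree of functions, the lower bound argument, the idea of letting later functions branch off only after the images of earlier ones have separated, and the idea of testing a candidate against all earlier ones. The approximation in Claim 6 is a form of the true stage idea of Dekker [Dek54]; see [Mon14] for its general use in priority arguments. Our contribution is that, with the class defined directly, plain enumeration is both computable and within the mind change bound. No marks or injuries have to be tracked.

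Section 2 fixes the terminology, Section 3 contains the proof, and Section 4 comments on its non-effective ingredients.

## 2 Notation and Preliminaries

We write $N$ for $\{0,1,2,\dots\}$ and $\mathcal R$ for the class of total recursive functions from $N$ to $N$. Programs are taken from a fixed acceptable programming system [Rog67].

A *segment* is a function $\sigma\colon\{0,\dots,s-1\}\to N$, where $s=|\sigma|\in N$ is its length. SEG is the set of segments, and $f[s]$ is the restriction of $f$ to the arguments below $s$. Partial functions are identified with their graphs. Two of them are *inconsistent*, written $\eta\perp\eta'$, if at some argument both are defined and their values differ.

### 2.1 Function Identification

A *learning machine* is a total computable map $\mathbf M\colon\mathrm{SEG}\to N\cup\{?\}$. The symbol ? may be output only before the first conjecture. A *mind change* of $\mathbf M$ on $f$ is an $m$ with ${?}\ne\mathbf M(f[m])\ne\mathbf M(f[m+1])$.

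**Definition 1** [Gol67, CS83] $\mathbf M$ *identifies* $f$ if the sequence $\mathbf M(f[0]),\mathbf M(f[1]),\dots$ is eventually constant and its final value is a program for $f$. A class $\mathcal C\subseteq\mathcal R$ belongs to $\mathbf{Ex}_n$ if some machine identifies every $f\in\mathcal C$ with at most $n$ mind changes.

### 2.2 Operators

A *recursive operator* [Rog67] is a map $\Theta$ from partial functions to partial functions such that $\Theta(\eta)$ is the union of the $\Theta(\alpha)$ over all finite $\alpha\subseteq\eta$, and $\Theta(\alpha)$ can be enumerated effectively from the finite function $\alpha$. It is *general recursive* if it takes total functions to total functions.

**Definition 2** [JSW01] Let $\mathcal C\in\mathbf{Ex}_n$.

(a) $\mathcal C$ is in $(\mathbf{Ex}_n,\mathbf{Ex}_n)$*-robust* if $\Theta(\mathcal C)\in\mathbf{Ex}_n$ for every general recursive operator $\Theta$.

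(b) $\mathcal C$ is in $(\mathbf{Ex}_n,\mathbf{Ex}_n)$*-recrobust* if $\Theta(\mathcal C)\in\mathbf{Ex}_n$ for every recursive operator $\Theta$ with $\Theta(\mathcal C)\subseteq\mathcal R$.

General recursive operators map $\mathcal R$ into $\mathcal R$, so (b) implies (a). We use the standard description of operators by maps on segments.

**Proposition 3** *There are $\subseteq$-monotone maps $\Theta_e\colon\mathrm{SEG}\to\mathrm{SEG}$, computable uniformly in $e\in N$, with the following property. Put $\Theta_e(f)=\bigcup_s\Theta_e(f[s])$. Then for each recursive operator $\Theta$ there is an $e$ such that $\Theta_e(f)=\Theta(f)$ whenever $f$ and $\Theta(f)$ are total.*

PROOF. Let $\Theta_e(\sigma)$ be the longest segment $\tau$ with $|\tau|\le|\sigma|$ such that, on each input $x<|\tau|$, the $e$-th oracle machine outputs $\tau(x)$ within $|\sigma|$ steps, all its queries being answered by $\sigma$. Given $\Theta$, choose the machine which, with oracle $f$ and input $x$, enumerates $\bigcup_s\Theta(f[s])$ until a pair $(x,y)$ appears, and then outputs $y$. ∎

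## 3 Robust Learning with $n$ Mind Changes

The next theorem includes Theorem 24 of [JSW01] and its extension to recursive operators noted in Section 6 of that paper.

**Theorem 4** *Let $n\ge1$. Some class $\mathcal C_n\notin\mathbf{Ex}_{n-1}$ belongs to $(\mathbf{Ex}_n,\mathbf{Ex}_n)$-recrobust, and hence to $(\mathbf{Ex}_n,\mathbf{Ex}_n)$-robust.*

PROOF. Consider the tree of all sequences of natural numbers of length at most $n$. Number its nodes $0,1,2,\dots$ effectively, in order of length plus sum of entries. Then $0$ is the root, each node $i>0$ has a parent $p(i)<i$ computable from $i$, and each node of depth less than $n$ has infinitely many children.

We define numbers $a_0<a_1<\cdots$ and functions $f_0,f_1,\dots$ by recursion. Let $a_0=0$, and let $f_0$ be the characteristic function of $\{0\}$. For $i>0$, let $a_i$ be the least $s>a_{i-1}$ such that, for all $e,u,v<i$,

$$\Theta_e(f_u)\perp\Theta_e(f_v)\quad\Longrightarrow\quad\Theta_e(f_u[s])\perp\Theta_e(f_v[s]).\tag{1}$$

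Each of these finitely many implications holds for all large $s$, so $a_i$ exists. Obtain $f_i$ from $f_{p(i)}$ by changing the value at $a_i$ from 0 to 1. Put
$$\mathcal C_n=\{f_i\mid i\in N\}.$$

Thus $f_i$ is 1 exactly at those $a_j$ for which $j$ lies on the path from $0$ to $i$, endpoints included. In particular, $f_i$ is recursive and is 1 at no more than $n$ arguments besides $a_0$. Since the $a_j$ increase along each path, we have for all $f\in\mathcal C_n$ and $s\ge1$:

$$\text{if } a_k \text{ is the last argument below } s \text{ at which } f \text{ is } 1,\text{ then } f[s]=f_k[s].\tag{2}$$

**Claim 5** $\mathcal C_n\notin\mathbf{Ex}_{n-1}$.

PROOF. Let $\mathbf M$ identify every member of $\mathcal C_n$, and let $i$ be a node of depth less than $n$. Choose a child $j$ of $i$ so large that $\mathbf M$ has converged on $f_i$ after reading $f_i[a_j]$. As $f_j[a_j]=f_i[a_j]$ and $f_j\ne f_i$, the machine makes more mind changes on $f_j$ than on $f_i$. Taking $n$ such steps from the root, we reach a function on which it makes at least $n$ mind changes. □

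The only non-effective part of the recursion is the premise of (1). For $t\in N$, define $a_i^t$ and $f_i^t$ by the same recursion, with (1) replaced by
$$\Theta_e(f^t_u[t])\perp\Theta_e(f^t_v[t])\quad\Longrightarrow\quad\Theta_e(f^t_u[s])\perp\Theta_e(f^t_v[s]).$$
This condition is decidable and holds for every $s\ge t$. Hence from $i$ and $t$ we can compute $f_i^t$, given as the finite list of arguments at which it is 1.

**Claim 6** *If $a_k\le t$, then $a_i^t=a_i$ and $f_i^t=f_i$ for all $i\le k$.*

PROOF. The case $i=0$ is clear. Let $0<i\le k$, and assume the equalities below $i$. Since $a_i\le t$, (1) and monotonicity show that, for $e,u,v<i$, we have $\Theta_e(f_u)\perp\Theta_e(f_v)$ iff $\Theta_e(f_u[t])\perp\Theta_e(f_v[t])$. So at step $i$ the two recursions impose the same condition on $s$. □

Now let $\Theta$ be a recursive operator with $\Theta(\mathcal C_n)\subseteq\mathcal R$. Fix $e$ such that $\Theta_e$ agrees with $\Theta$ on $\mathcal C_n$, and write $g_j=\Theta_e(f_j)$. For a segment $\sigma$ of some member of $\Theta(\mathcal C_n)$, identification by enumeration selects the index
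$$J(\sigma)=\min\{j\mid\sigma\subseteq g_j\}.$$

**Claim 7** *There is an algorithm which computes $f_{J(\sigma)}$ from $\sigma$ whenever $J(\sigma)$ is defined.*

PROOF. Search for $t\ge1$ and $j$ such that
$$\sigma\subseteq\Theta_e(f_j^t[t])\qquad\text{and}\qquad\sigma\perp\Theta_e(f_i^t[t])\ \text{ for all } i<j,\tag{3}$$
and return $f_j^t$. The search ends: by Claim 6 and the totality of the $g_i$, (3) holds for $j=J(\sigma)$ and all large $t$.

Let $(t,j)$ be the pair found, and take $f\in\mathcal C_n$ with $\sigma\subseteq\Theta_e(f)$. By (2), $f[t]=f_k[t]$ for some $k$ with $a_k<t$. By Claim 6, $f_i^t=f_i$ for all $i\le k$. In particular, $\Theta_e(f_k^t[t])=\Theta_e(f[t])$ is consistent with $\sigma$, so (3) forces $j\le k$. Therefore $f_j^t=f_j$, and all superscripts in (3) may be dropped. This gives $j=J(\sigma)$. □

**Claim 8** *If $f\in\mathcal C_n$, $\sigma\subseteq\Theta_e(f)$ and $j=J(\sigma)\ge e$, then $f(a_j)=1$.*

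PROOF. Let $s=a_{j+1}$. By (2), there is a $k\le j$ with $f(a_k)=1$ and $f[s]=f_k[s]$. Suppose that $k<j$. Then $g_j$ extends $\sigma$ and $g_k$ does not, so they first differ at some $x<|\sigma|$. By (1) at step $j+1$, their segments $\Theta_e(f_j[s])$ and $\Theta_e(f_k[s])$ are inconsistent, and hence both are defined at $x$. But then
$$\Theta_e(f)(x)=\Theta_e(f_k[s])(x)=g_k(x)\ne g_j(x)=\sigma(x),$$
contrary to $\sigma\subseteq\Theta_e(f)$. So $k=j$. □

Choose $L$ such that any two distinct functions among $g_0,\dots,g_e$ differ below $L$. Our machine $\mathbf M$ performs identification by enumeration from length $L$ on, with the usual delay to make it total. On input $g[m]$, it takes the largest $\ell$ with $L\le\ell\le m$ for which the algorithm of Claim 7 halts on $g[\ell]$ within $m$ steps. It then outputs a program for the image under $\Theta_e$ of the function returned, chosen to depend only on that function. If there is no such $\ell$, it outputs ?.

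Let $g=\Theta_e(f)$ with $f\in\mathcal C_n$. As $m$ grows, $\ell$ is nondecreasing and unbounded. So $J(g[\ell])$ is nondecreasing and settles on the least $j$ with $g_j=g$. Thus $\mathbf M$ identifies $g$.

At a mind change, $J(g[\ell])$ rises from some $i$ to some $j>i$. Both $g_i$ and $g_j$ extend $g[L]$, and they are distinct by the minimality of $j$. The choice of $L$ gives $j>e$, and Claim 8 gives $f(a_j)=1$. Different mind changes have different values $j>0$, and $f$ is 1 at no more than $n$ arguments besides $a_0$. So there are at most $n$ mind changes.

Hence $\Theta(\mathcal C_n)\in\mathbf{Ex}_n$. Taking the identity for $\Theta$ shows that $\mathcal C_n\in\mathbf{Ex}_n$ as well. ∎

**Corollary 9** *For each $n\in N$, $(\mathbf{Ex}_n,\mathbf{Ex}_n)$-robust is a proper subset of $(\mathbf{Ex}_{n+1},\mathbf{Ex}_{n+1})$-robust. The same holds with recrobust in place of robust.*

PROOF. The inclusions follow from $\mathbf{Ex}_n\subseteq\mathbf{Ex}_{n+1}$, and $\mathcal C_{n+1}$ shows that they are proper. ∎

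## 4 Conclusions

Identification by enumeration suffices to establish the robust mind change hierarchy. The proof has two non-effective ingredients, the list $f_0,f_1,\dots$ and the starting length $L$, and results of Jain, Smith and Wiehagen show that neither can be made effective. No infinite recursively enumerable class is robustly learnable with a bounded number of mind changes [JSW01, Theorem 18], so the list cannot be computable. No infinite class admits $\mathbf{Ex}_n$-learners for its images that are computable from the operator [JSW01, Theorem 44], so $L$ cannot be computed from $e$. That single number is the only information the learner needs beyond an index for the operator.
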